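# Characterizing the Coefficient Profiles of Facets in Multipartite Implication Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piecewise-linear relaxations couple their interval selectors through implications, and the convex hull of one such coupling is a multipartite implication polytope. Braun, Burlacu, Kuen and Rolsing showed that its nontrivial facets satisfy a tightness condition and a bound on coefficient ranges. We replace this bound by the connectivity of a graph built from the *profile* of the normalized inequality, that is, from its implied coefficients and the ranges of its implying coefficients. The new condition is exact: a profile occurs in a nontrivial facet of some instance of maximal dimension if and only if its graph is connected. For two implying sets, the possible implied coefficients are characterized by a periodicity property of Fine–Wilf type. For every instance, single-valued or set-valued, we obtain a finite complete description and a necessary and sufficient facet test.

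We also bound the coefficients needed in the worst case for $\gamma$ implying sets of size $\alpha\ge3$ and $\beta\ge2$ implied elements. Their size is exactly $\alpha$ for $(\gamma,\beta)=(2,3)$, it is $\Theta(\alpha^{\beta-2})$ for $\gamma=2$ and fixed $\beta$, and it is $(\Theta(\gamma))^{\gamma(\alpha-1)/2}$ for $\gamma\ge3$. The lower bounds already hold for discretized products with suitable breakpoints.

**Keywords:** Multipartite Implication Polytope, Bipartite Implication Polytope, Facets, Piecewise-Linear Relaxations, Fine–Wilf Theorem

## 1 Introduction

A common way to solve a mixed-integer nonlinear program is to divide the domains of its variables into intervals and to select intervals with binary variables. The intervals selected for the arguments of an expression restrict the interval that can contain its value. Cutting planes that express this restriction can strengthen the linear relaxation considerably. It is therefore useful to know which of them can define facets and how large their coefficients must be.

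Multiple-choice constraints have been studied for the Boolean quadric polytope [3] and the Boolean polynomial polytope [10]. Burlacu, Gemander and Kuen [6] introduced the bipartite implication polytope and described it by $n$-block inequalities with $n\le\bar n$. Their theorem, as stated in [5, Theorem 1], leaves $\bar n$ unspecified. Braun, Burlacu, Kuen and Rolsing [5] passed to arbitrarily many implying sets and to set-valued relations. Their main theorem, the closest earlier result, gives two necessary conditions (a) and (b) for a nontrivial facet of this multipartite implication polytope (MPIP). The conditions define an infinite family of inequalities, and an example in [5] shows that they are not sufficient.

Our arguments use several ideas from other areas. Testing extremality through additivity relations goes back to Gomory [8], and Basu, Hildebrand and Köppe [4] use graphs on intervals for this purpose in the infinite group problem. Our rigid patterns are a multipartite version of sets of Freiman dimension one, whose linear algebra is developed by Konyagin and Lev [9]. Words with several periods are studied in [7, 11]. Large facet coefficients of general 0/1 polytopes come from the matrices of Alon and Vũ [2]; see also [13].

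**Contribution.** We strengthen the main theorem of [5] by replacing (b) with a strictly stronger condition (c) and by reducing the family to a finite one (Theorem 2). We prove that no condition on the profile can exclude more (Theorem 3). For a fixed relation, (c) alone is still not sufficient, and we give an exact test in terms of connectivity and a cycle rank (Theorem 4). Finally, we determine the growth of the coefficients (Theorem 5). This includes the order of $\bar n$ in the bipartite case for every fixed number of implied elements.

**Structure of the Paper.** Section 2 fixes the notation and a normal form for inequalities. Section 3 develops the new facet conditions. Section 4 treats the size of the coefficients and its connection to piecewise-linear relaxations. The central combinatorial step is proved in Appendix A.

## 2 The Multipartite Implication Polytope and its Known Description

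We first recall the polytope and the result of [5]. We then remove the freedom to shift and scale an inequality.

### 2.1 Definition

An *instance* consists of $\gamma\ge2$ implying sets $[\alpha_1],\dots,[\alpha_\gamma]$ with $\alpha_i\le\alpha$, an implied set $[\beta]$, and a mapping $\Phi$. The mapping assigns a nonempty set $\Phi(\mathbf j)\subseteq[\beta]$ to each tuple $\mathbf j\in[\alpha_1]\times\dots\times[\alpha_\gamma]$. We assume that every $l\in[\beta]$ lies in some $\Phi(\mathbf j)$.

A pair $(\mathbf j,l)$ with $l\in\Phi(\mathbf j)$ stands for the point
$$(\mathbf x^1,\dots,\mathbf x^\gamma,\mathbf y)=(\mathbf e_{j_1},\dots,\mathbf e_{j_\gamma},\mathbf e_l).$$
These points form the vertex set $\mathcal V$ of the polytope $P(\Phi)$. It satisfies the multiple-choice equations $\sum_jx^i_j=1$ and $\sum_ly_l=1$.

The instance is *single-valued* if all sets $\Phi(\mathbf j)$ are singletons. It is *full* if $P(\Phi)$ has the maximal possible dimension $\sum_i(\alpha_i-1)+\beta-1$. A facet is *nontrivial* if it is not induced by a lower bound $x^i_j\ge0$ or $y_l\ge0$. Equivalently, no variable vanishes identically on it. Throughout, $d:=\gamma(\alpha-1)$.

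### 2.2 Necessary Conditions for Facets

**Theorem 1** ([5, Theorems 2 and 3]). *Every nontrivial facet of $P(\Phi)$ is induced by an inequality*
$$\sum_i\sum_ja^i_jx^i_j\le\sum_lb_ly_l+c\tag{1}$$
*such that*
$$b_l=\max_{\mathbf j:\,l\in\Phi(\mathbf j)}\ \sum_ia^i_{j_i}-c\quad\text{for all }l\in[\beta],\tag{a}$$
$$a^i_{\max}-a^i_{\min}\le b_{\max}-b_{\min}\quad\text{for all }i\in[\gamma].\tag{b}$$

### 2.3 Normal Inequalities

Condition (a) gives $\sum_ia^i_{\max}=b_{\max}+c$. With $u^i_j:=a^i_{\max}-a^i_j$ and $w_l:=b_{\max}-b_l$, the multiple-choice equations therefore turn (1) into
$$\sum_lw_ly_l\le\sum_i\sum_ju^i_jx^i_j,\tag{2}$$
and (a) becomes
$$w_l=\min_{\mathbf j:\,l\in\Phi(\mathbf j)}\ \sum_iu^i_{j_i}\quad\text{for all }l\in[\beta].\tag{3}$$

**Definition 1.** Inequality (2) is *normal* if the $u^i_j$ are nonnegative integers with greatest common divisor 1, each $\mathbf u^i$ has a zero entry, (3) holds, and $\mathbf w\ne0$. Its *ranges* are $r_i:=\max_ju^i_j$, its *order* is $n:=\max_lw_l$, and its *profile* is $(\mathbf r,\mathbf w)$. We write $R:=\sum_ir_i$ and $W:=\{w_1,\dots,w_\beta\}$.

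A normal inequality is valid and has $0=\min W<\max W\le R$. We call any pair $(\mathbf r,\mathbf w)$ of nonnegative integer vectors with the latter property a profile. Condition (b) reads $r_i\le n$, so it depends only on the profile.

**Lemma 1.** *Let a normal inequality induce the face $F$.*

1. *Fix an element with coefficient zero in each implying set. Suppose that $F\ne P(\Phi)$, and that every equation $\sum w'_ly_l=\sum u'^i_jx^i_j$ that holds on $F$ and has coefficient zero at the fixed elements is a multiple of $(\mathbf u,\mathbf w)$. Then the instance is full and $F$ is a facet.*
2. *If the instance is full and $F$ is a facet, then no other normal inequality induces $F$. Every integral inequality (1) inducing $F$ has $b_{\max}-b_{\min}\ge n$.*
3. *Let the instance be full and $F$ a nontrivial facet. Add an element to an implying set and extend $\Phi$ arbitrarily. Then the new instance is full and has a nontrivial facet induced by a normal inequality with the same $\mathbf w$.*

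*Proof.* 1. Modulo the multiple-choice equations, every affine equation has the stated form. Hence $F$ has codimension one in the space they define, and $P(\Phi)$ has larger dimension than $F$.

2. Up to the multiple-choice equations, any inequality inducing $F$ is $\lambda$ times the given one with $\lambda>0$. If it is integral, then so is $\lambda\mathbf u$, and thus $\lambda\in\mathbb N$. Both claims follow.

3. This is sequential lifting. Give the new element of set $i$ the coefficient $\max\,(w_l-\sum_{k\ne i}u^k_{j_k})$, taken over the new vertices. Choosing elements with coefficient zero shows that this integer is nonnegative. The inequality stays normal and is tight at a new vertex. So both the face and the polytope gain one dimension, and no variable vanishes on the new face. □

## 3 Sharpening the Facet Conditions

In this section we introduce the condition that replaces (b), prove that it yields a complete description, and show that it cannot be strengthened at the level of profiles.

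### 3.1 The Exchange Graph

We think of a pair $(i,t)$ as the unit step between the coefficient values $t-1$ and $t$ in the $i$-th implying set.

**Definition 2.** The *exchange graph* $\Gamma$ of a profile has the nodes $(i,t)$ with $i\in[\gamma]$ and $t\in[r_i]$. Nodes $(i,t)$ and $(k,t')$ with $i\ne k$ are adjacent if
$$0\le v-(t+t'-1)\le R-r_i-r_k\quad\text{for some }v\in W.$$
The new condition is
$$\Gamma\text{ is connected.}\tag{c}$$

Condition (c) implies (b). This is clear if $R=1$. Otherwise, for $r_i>0$ the node $(i,r_i)$ has a neighbor, which requires some $v\in W$ with $v\ge r_i$. The reverse implication fails.

**Example 1.** Index two implying sets by $\{0,1,2,3\}$ and the implied set by $W=\{0,1,3\}$. Let $\Phi$ round $j_1+j_2$ down to $W$. The normal inequality
$$y_1+3y_3\le\sum_{j=0}^3j\,(x^1_j+x^2_j)$$
satisfies (a) and (b). It violates (c), since $(1,2)$ and $(2,2)$ form a component of $\Gamma$. For $W=\{0,2,3\}$ and the same ranges, $\Gamma$ is a path.

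### 3.2 Rigid Patterns and the Convex Hull

We next retain only the values of the coefficients. For a tuple $\mathbf s$, let $|\mathbf s|:=\sum_is_i$.

**Definition 3.** A *pattern* consists of finite sets $U_1,\dots,U_\gamma,W$ of nonnegative rationals, each containing 0, with $\{0\}\ne W\subseteq U_1+\dots+U_\gamma$. It is *primitive* if $\bigcup_iU_i$ consists of integers with greatest common divisor 1. A *solution* is a tuple $\mathbf s\in\prod_iU_i$ with $|\mathbf s|\in W$.

An *additive map* consists of functions $f_i:U_i\to\mathbb R$ and $g:W\to\mathbb R$ with $f_i(0)=0$ and
$$\sum_if_i(s_i)=g(|\mathbf s|)\quad\text{for all solutions }\mathbf s.\tag{4}$$
The pattern is *rigid* if, in every additive map, all functions are multiplication by one common scalar.

A normal inequality has the primitive pattern given by $U_i=\{u^i_j:j\in[\alpha_i]\}$ and $W$. We use $r_i$, $R$, $n$ and $\Gamma$ for patterns accordingly. In a rigid pattern, every element of every $U_i$ occurs in a solution. Otherwise its indicator function, with all other functions zero, would be an additive map.

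**Lemma 2.** *Modulo the multiple-choice equations, every valid inequality for $P(\Phi)$ is a nonnegative combination of lower bounds and normal inequalities with rigid patterns.*

*Proof.* Using the equations, write the inequality as (2) with $\mathbf u\ge0$ and with $u^i_{j^0_i}=0$ for all $i$ and some tuple $\mathbf j^0$. For fixed $\mathbf j^0$, the valid vectors $(\mathbf u,\mathbf w)$ of this form make up a pointed rational polyhedral cone. It suffices to consider a generator $(\mathbf u,\mathbf w)$ of an extreme ray.

If (3) fails for some $l$, then $w_l$ can be perturbed in both directions, so the ray represents $y_l\ge0$. If $\mathbf w=0$, the inequality is a combination of lower bounds. In all other cases it is normal after scaling.

The generator is determined up to a scalar by its active constraints, namely the zero entries of $\mathbf u$ and the tight vertices. For any additive map of its pattern, the vector with entries $f_i(u^i_j)$ and $g(w_l)$ satisfies these constraints with equality. It is therefore a multiple of $(\mathbf u,\mathbf w)$, and the pattern is rigid. □

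The *filled pattern* of a profile has $U_i=\{0,1,\dots,r_i\}$.

**Lemma 3.** *Functions $f_i$ with $f_i(0)=0$ belong to an additive map of the filled pattern if and only if $\omega(i,t):=f_i(t)-f_i(t-1)$ is constant on each component of $\Gamma$. In particular, the filled pattern is rigid if and only if (c) holds.*

*Proof.* Two solutions with the same sum are joined by a sequence of exchanges, each of which lowers one entry by 1 and raises another by 1. An exchange that lowers $s_i$ from $t$ to $t-1$ and raises $s_k$ from $t'-1$ to $t'$ changes the left-hand side of (4) by $\omega(k,t')-\omega(i,t)$. The other entries can have any integer sum from 0 to $R-r_i-r_k$. So this exchange occurs between solutions exactly when $(i,t)$ and $(k,t')$ are adjacent. □

The pattern of a facet may contain very few of the integers between 0 and $r_i$. The key fact is that inserting all missing integers never destroys rigidity.

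**Proposition 1.** *Every primitive rigid pattern satisfies (c).*

*Moreover, consider a profile with at least three positive ranges. Let $r_{\min}$ and $r_{\max}$ be the smallest and largest of them, and let $0=v_0<\dots<v_m=R$ be the elements of $W\cup\{R\}$. Then (c) is equivalent to*
$$\begin{aligned}v_h-v_{h-1}&\le R-r_{\max}&&\text{for }1\le h\le m,\\ v_h-v_{h-1}&<R-r_{\min}&&\text{for }1<h<m.\end{aligned}\tag{5}$$

*Proof.* See Appendix A. □

In (5), condition (b) accounts only for the gap between $n$ and $R$, whereas (c) restricts all gaps. We can now state the main theorem.

**Theorem 2.** *For every instance, $P(\Phi)$ is described by the multiple-choice equations, the lower bounds, and the finitely many normal inequalities that satisfy (c) and have order $n\le(2\gamma)^{d/2}$. In particular, one of these inequalities induces each nontrivial facet.*

*Proof.* By Lemma 2 and Proposition 1, it remains to bound the order of a primitive rigid pattern. Let $\mathbf z\in\mathbb Z^m$, with $m\le d$, list the nonzero elements of $U_1$, then those of $U_2$, and so on.

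Values of the $f_i$ on these elements extend to an additive map exactly when $\sum_if_i(s_i)=\sum_if_i(s'_i)$ for any two solutions with equal sum. By rigidity, these equations have rank $m-1$. Choose $m-1$ independent rows. Their signed maximal minors form a nonzero integer multiple of $\mathbf z$, because $\mathbf z$ has greatest common divisor 1.

Append the incidence vector of a solution with sum $n$. The resulting determinant is a nonzero multiple of $n$. Each row has at most $2\gamma$ nonzero entries, all $\pm1$, so Hadamard's inequality gives $n\le(2\gamma)^{m/2}$. Finiteness follows from $r_i\le n$. □

Condition (c) can be tested in time polynomial in the binary length of the profile. With one positive range it means $R=1$, and with at least three we use (5). With two, the edges of $\Gamma$ come from at most $\beta$ reflections of integer intervals. The orbit-counting algorithm of Agol, Hass and Thurston [1] then counts the components in time polynomial in $\beta\log R$.

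### 3.3 Exactness of the Condition

The next result shows that Theorem 2 becomes false if any profile satisfying (c) is excluded.

**Theorem 3.** *For a profile, the following statements are equivalent.*

1. *It satisfies (c).*
2. *It belongs to the normal inequality of a nontrivial facet of some full instance.*
3. *It does so for some full single-valued instance.*

*Furthermore, every normal inequality satisfying (c), for any instance, extends to a nontrivial facet of a full instance by adding elements to the implying sets. The extension preserves the profile, all given coefficients and images, and single-valuedness.*

*Proof.* Statement 3 implies 2, and 2 implies 1 by Theorem 2 and Lemma 1(2). One construction proves both that 1 implies 3 and the extension claim. We call the elements of a given instance *old*. If only a profile is given, there are no old elements.

Add *basic* elements $0,\dots,r_i$ to the $i$-th implying set, each with its own value as coefficient. For $l\in[\beta]$, choose a basic tuple $\mathbf s^l$ with $|\mathbf s^l|=w_l$, and put $\mathbf s^0:=\mathbf r$. For $i=1,2$ and $l=0,\dots,\beta$, add a further element $e^i_l$ with coefficient $s^l_i$. For each $v\in W$, fix a representative $l(v)$ with $w_{l(v)}=v$. Define the images as follows.

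- Tuples of old elements keep their images.
- The *special* tuple $(e^1_l,e^2_l,s^l_3,\dots,s^l_\gamma)$ is mapped to $l$ if $l\ge1$, and to $l(0)$ if $l=0$.
- Every other tuple is mapped to $l(v)$, where $v$ is its coefficient sum rounded down to $W$.

The inequality is normal, has the prescribed profile, and is slack at the special tuple with $l=0$.

Consider an equation $(\mathbf u',\mathbf w')$ as in Lemma 1(1), with the basic elements 0 fixed. By Lemma 3, the tight basic tuples force $(\mathbf u',\mathbf w')=\lambda(\mathbf u,\mathbf w)$ on all basic elements and representatives.

Each basic element occurs in a tight basic tuple. Replace it there by any nonbasic element with the same coefficient. The new tuple has exactly one nonbasic entry, so it is neither old nor special. It is thus tight and has the same image. This gives $\mathbf u'=\lambda\mathbf u$, and the special tuples then give $\mathbf w'=\lambda\mathbf w$.

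Lemma 1(1) now applies. The facet is nontrivial because every element occurs in a tight vertex. □

We can also say exactly which implied coefficients occur. A word $\omega_1\cdots\omega_n$ has *period* $p\ge1$ if $\omega_t=\omega_{t+p}$ for $1\le t\le n-p$.

**Corollary 1.** *Let $\mathbf b\in\mathbb Z^\beta$ have minimum 0 and maximum $n\ge1$. Call $\mathbf b$ attainable if $w_l=n-b_l$ are the implied coefficients in the normal inequality of a nontrivial facet of some full instance with $\gamma$ implying sets.*

1. *For $\gamma\ge3$, every $\mathbf b$ is attainable.*
2. *For $\gamma=2$, the vector $\mathbf b$ is attainable if and only if every word of length $n$ having all positive $b_l$ as periods is constant.*

*Proof.* For $\gamma\ge3$, the ranges $r_i=n$ satisfy (5), and Theorem 3 applies.

Let $\gamma=2$. By Lemmas 1(2) and 2, the pattern of such a facet is rigid, and it has $r_i\le n$. Adding $n$ to $U_1$ and $U_2$ preserves rigidity, because $(n,0)$ and $(0,n)$ are solutions. By Proposition 1 and Theorem 3, $\mathbf b$ is therefore attainable exactly when (c) holds for $r_1=r_2=n$.

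For these ranges, the value $n\in W$ yields the perfect matching of $(1,t)$ with $(2,n+1-t)$. Contracting it leaves the graph on $[n]$ that joins positions differing by some $b_l$. A word has the stated periods exactly when it is constant on the components of this graph. □

**Example 2.** Let $\gamma=2$. If $\mathbf b$ takes at most four distinct values, the attainable value sets are exactly
$$\{0,1\},\qquad\{0,1,n\},\qquad\{0,p,q,n\}\ \text{ with }0<p<q<n,\ \gcd(p,q)=1,\ p+q\le n+1.$$
Indeed, a period $p$ contributes $n-p$ edges, connectivity requires $n-1$ edges, and a common divisor greater than 1 disconnects the graph. Sufficiency is clear in the first two cases. In the third it follows from the theorem of Fine and Wilf [7]: a word of length at least $p+q-\gcd(p,q)$ with periods $p$ and $q$ has period $\gcd(p,q)$. Theorem 1 imposes no such arithmetic restriction.

The attainable vectors also occur in typical instances.

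**Corollary 2.** *Fix $\gamma,\beta\ge2$ and $n_0$, and choose a mapping $[\alpha]^\gamma\to[\beta]$ uniformly at random. With probability tending to 1 as $\alpha\to\infty$, it defines a full instance whose nontrivial facets of order at most $n_0$ yield exactly the attainable vectors with $n\le n_0$.*

*Proof.* For each of these finitely many vectors, fix a single-valued instance from Theorem 3. The restrictions of the random mapping to disjoint boxes are independent. So, with probability tending to 1, each fixed instance occurs as a restriction. Now add the remaining elements one at a time using Lemma 1(3). □

### 3.4 A Facet Test for a Fixed Mapping

The inequality of [5, Example 4] has the normal form $y_1\le x^1_1+x^3_2$. It satisfies (c) but is not a facet for the mapping considered there. An exact test for a fixed mapping must thus use more than the profile.

For $T\subseteq\mathcal V$, let $G(T)$ be the bipartite multigraph on the first two implying sets with one edge $j_1j_2$ for each $(\mathbf j,l)\in T$. Label this edge by $(\mathbf e_{j_3},\dots,\mathbf e_{j_\gamma},\mathbf e_l)$. Let $\rho(T)$ be the dimension of the span of the alternating label sums along cycles, including cycles of length two. The rank computation below is the usual one for gain graphs; compare [12].

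**Theorem 4.** *Let $F$ be a face with vertex set $T$ on which no variable vanishes identically. Then $F$ is a facet if and only if $G(T)$ is connected and $\rho(T)=\rho(\mathcal V)-1$.*

*Proof.* Let $G(T)$ have $\kappa$ components, and project the linear span of $T$ onto $(\mathbf x^1,\mathbf x^2)$. The image has dimension $\alpha_1+\alpha_2-\kappa$. The dependencies among the edges of a bipartite graph are spanned by alternating cycles, so the kernel has dimension $\rho(T)$. Hence
$$\dim F=\alpha_1+\alpha_2-\kappa+\rho(T)-1.$$
Since $G(\mathcal V)$ is connected, this proves the claim for $\kappa=1$.

Suppose that $\kappa\ge2$, and let $C_1,C_2$ be the two sides of a component. No node is isolated, so each $C_i$ is a nonempty proper subset of $[\alpha_i]$. The function $\sum_{j\in C_1}x^1_j-\sum_{j\in C_2}x^2_j$ vanishes on $F$ and takes both signs on $P(\Phi)$. Thus $F$ is not a facet. □

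## 4 Coefficient Sizes and their Connection to Piecewise-Linear Relaxations

We now ask how large the order must be allowed to grow. The extremal examples will be constructed as patterns, so we first turn patterns into instances.

### 4.1 Appearance of Rigid Patterns in Discretized Products

Consider $\xi=\chi^1\cdots\chi^\gamma$ with all domains divided into half-open intervals. As in [5, Section 2.3.1], let $\Phi(\mathbf j)$ consist of the intervals of $\xi$ that meet the image of the box $\mathbf j$. We call this instance a *discretized product*.

**Lemma 4.** *Let a primitive rigid pattern satisfy $R>n$. Then there are a full single-valued instance and a full discretized product, both with $\alpha_i=|U_i|$ and $\beta=|W|$, that have a nontrivial facet whose normal inequality has order $n$.*

*Proof.* Index the sets by $U_1,\dots,U_\gamma$ and $W$, and give each element its own value as coefficient. Let $\varphi(\mathbf s)$ be $|\mathbf s|$ rounded down to $W$, and take any $\Phi$ with $\max\Phi(\mathbf s)=\varphi(\mathbf s)$. The inequality is normal and is slack at $\mathbf s=\mathbf r$. Its tight vertices correspond to the solutions. By rigidity and Lemma 1(1), it induces a nontrivial facet of a full instance. The choice $\Phi(\mathbf s)=\{\varphi(\mathbf s)\}$ is single-valued.

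For the product, let $s\in U_i$ represent $\log\chi^i\in[s^-,s)$, where $s^-$ is the predecessor of $s$ in $U_i\cup\{-1\}$. Divide the domain $[-\gamma,R)$ of $\log\xi$ at the points $v-\frac12$ with $v\in W\setminus\{0\}$, and index the intervals increasingly by $W$. The box $\mathbf s$ has the logarithmic image $[\sum_is_i^-,|\mathbf s|)$. The last interval meeting this image has index $\varphi(\mathbf s)$. □

### 4.2 Growth of the Order

Let $\bar n(\alpha,\beta,\gamma)$ be the least positive integer that can replace the order bound in Theorem 2 for all instances with $\gamma$ implying sets of size at most $\alpha$ and at most $\beta$ implied elements.

The following construction uses a single 0/1 system at $\alpha-1$ successive scales.

**Lemma 5.** *Let $\alpha\ge2$ and let $B\in\{0,1\}^{\gamma\times\gamma}$ be invertible. Suppose that $\boldsymbol\theta:=B^{-1}\mathbf 1\ge0$ and $\theta_\gamma=1-\varepsilon$ with $0<\varepsilon<1$. Then there is a primitive rigid pattern with $|U_i|\le\alpha$, $|W|=2$ and $R>n\ge\varepsilon^{-(\alpha-1)}$.*

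*Proof.* Put $W=\{0,1\}$ and
$$U_i=\{0\}\cup\{\varepsilon^h\theta_i:0\le h\le\alpha-2\}\quad(i<\gamma),\qquad U_\gamma=\{1-\varepsilon^h:0\le h\le\alpha-1\}.$$
For each row $\boldsymbol\sigma$ of $B$ and $0\le h\le\alpha-2$, the tuple
$$(\sigma_1\varepsilon^h\theta_1,\ \dots,\ \sigma_{\gamma-1}\varepsilon^h\theta_{\gamma-1},\ 1-\varepsilon^{h+\sigma_\gamma})$$
has sum 1.

Given an additive map, subtract a multiple of the identity so that $g(1)=0$. Suppose that $f_\gamma(1-\varepsilon^h)=0$, as holds for $h=0$. The displayed solutions then place
$$\bigl(f_1(\varepsilon^h\theta_1),\dots,f_{\gamma-1}(\varepsilon^h\theta_{\gamma-1}),f_\gamma(1-\varepsilon^{h+1})\bigr)$$
in the kernel of $B$. By induction all $f_i$ vanish, so the pattern is rigid.

We have $R\ge\sum_i\theta_i\ge1$. If $\sum_i\theta_i=1$, every column of $B$ in the support of $\boldsymbol\theta$ equals $\mathbf 1$. There are at least two such columns, which contradicts invertibility. Hence $R>1$.

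Finally, scale the pattern to a primitive one, of order $n$. Both $n$ and $n(1-\varepsilon^{\alpha-1})$ are integers, so $n\varepsilon^{\alpha-1}\ge1$. □

**Theorem 5.** *Let $\alpha\ge3$ and $\beta\ge2$.*

1. *We have $\bar n(\alpha,2,2)=1$ and $\bar n(\alpha,3,2)=\alpha$.*
2. *For $1\le k\le\alpha-1$,*
$$\Bigl(1+\Bigl\lfloor\frac{\alpha-1}k\Bigr\rfloor\Bigr)^k\le\bar n(\alpha,k+2,2)\le\Bigl(1+\frac{2(\alpha-1)}k\Bigr)^k.$$
*For $\beta\ge\alpha+1$, we have $2^{\alpha-1}\le\bar n(\alpha,\beta,2)\le4^{\alpha-1}$.*
3. *There is an absolute constant $c_0>0$ such that, for $\gamma\ge3$,*
$$\max\{2^{\alpha-1},(c_0\gamma)^{d/2}\}\le\bar n(\alpha,\beta,\gamma)\le(2\gamma)^{d/2}.$$

*The lower bounds hold both for single-valued instances and for discretized products with suitable breakpoints.*

*Proof.* By Lemma 2 and Proposition 1, upper bounds need only be shown for primitive rigid patterns. By Lemmas 4 and 1(2), such a pattern with $R>n$ gives the lower bound $n$. The bounds $4^{\alpha-1}$ and $(2\gamma)^{d/2}$ are contained in Theorem 2.

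**Upper bounds for $\gamma=2$.** Let $|W|=k'+2$ with $k'\le k$, and let $m=|U_1|+|U_2|-2\le2(\alpha-1)$. System (4) has $m+k'+1$ unknowns, one for each nonzero element, and rank $m+k'$. Choose $m+k'$ independent rows and delete the column of $g(n)$. By Cramer's rule and primitivity, the determinant of the remaining matrix is a nonzero multiple of $n$.

The columns of $f_1$ and $f_2$ form a submatrix of a bipartite incidence matrix, which is totally unimodular. The other $k'$ columns have entries in $\{0,-1\}$ and disjoint supports, of sizes $m_1,\dots,m_{k'}$. For $k'=0$ we obtain $n=1$. Otherwise, expansion along these columns gives
$$n\le m_1\cdots m_{k'}\le\Bigl(\frac{m+k'}{k'}\Bigr)^{k'}\le\Bigl(1+\frac{2(\alpha-1)}k\Bigr)^k.$$

If $|W|=3$, then Proposition 1, Theorem 3 and Example 2 give $W=\{0,n-1,n\}$. Suppose that some $v\in[n-1]$ is missing from $U_1$. Let $f_1$ indicate $s_1>v$ and let $f_2$ indicate $s_2\ge n-v$. Every nonzero solution satisfies exactly one of these inequalities. We obtain an additive map with $g(n-1)=g(n)=1$, contrary to rigidity. Thus $\{0,\dots,n-1\}\subseteq U_1$ and $n\le\alpha$.

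**Lower bounds for $\gamma=2$.** Put $q=1+\lfloor(\alpha-1)/k\rfloor$ and $n=q^k\ge3$, and define
$$\begin{aligned}U_1&=\{tq^h:0\le t<q,\ 0\le h<k\},\\ U_2&=\{0\}\cup\{n-s:s\in U_1\setminus\{0\}\},\\ W&=\{n\}\cup\{n-q^h:0\le h\le k\}.\end{aligned}$$
This pattern is primitive. It has $|U_i|=1+k(q-1)\le\alpha$, $|W|=k+2$ and $R=(q-1)q^{k-1}+n-1>n$.

Given an additive map, extend $f_1$ by $f_1(n):=g(n)$. Then $f_2(n-s)=g(n)-f_1(s)$ for all nonzero $s\in U_1\cup\{n\}$. The solutions $(tq^h,\,n-(t+1)q^h)$ give
$$f_1((t+1)q^h)-f_1(tq^h)=g(n)-g(n-q^h)\qquad(0\le t<q,\ 0\le h<k).$$
Hence $f_1(tq^h)=tf_1(q^h)$ for $0\le t\le q$. Induction on $h$ yields $f_1(s)=sf_1(1)$, and the same then holds for $f_2$ and $g$. The pattern is rigid. The cases $k=1$ and $k=\alpha-1$ give the bounds $\alpha$ and $2^{\alpha-1}$.

**Lower bounds for $\gamma\ge3$.** Let $B$ have the rows $\mathbf e_1+\mathbf e_2$, $\mathbf e_1+\mathbf e_\gamma$, $\mathbf e_2+\mathbf e_\gamma$, and $\mathbf e_1+\mathbf e_2+\mathbf e_i$ for $2<i<\gamma$. Then $\boldsymbol\theta=(\frac12,\frac12,0,\dots,0,\frac12)$, and Lemma 5 gives $2^{\alpha-1}$.

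For the other bound we use the theorem of Alon and Vũ [2] in the following form. There is a constant $C$ such that, for every $p\ge1$, some invertible $A\in\{0,1\}^{p\times p}$ has an entry of $A^{-1}$ of absolute value at least $\mu:=p^{p/2}C^{-p}$.

Take $p=\gamma-2$. Then $\mu\ge(c_0\gamma)^{\gamma/2}$ for a suitable absolute constant $c_0>0$. It suffices to reach the order $\mu^{\alpha-1}$, and we may assume $\mu>1$.

Let $\mathbf z=A^{-1}\mathbf e_j$ contain the large entry. The origin and the rows of $(A\mid\mathbf e_j)$ are $p+1$ affinely independent 0/1 points on the hyperplane $\sum_{i\le p}z_i\sigma_i-\sigma_{p+1}=0$. Complement the coordinates with negative coefficients. The points then lie on
$$\sum_{i\le p}|z_i|\sigma_i+\sigma_{p+1}=M,\qquad M:=1+\sum_{z_i<0}|z_i|.$$
As $M\ne0$, they are the rows of an invertible 0/1 matrix $B'$. Each column of $B'$ contains a 1, so $M\ge\max_i|z_i|\ge\mu$.

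Append a zero column to $B'$ and then the row $\mathbf e_{\gamma-1}+\mathbf e_\gamma$. The resulting matrix $B$ is invertible, with
$$B^{-1}\mathbf 1=\tfrac1M\,(|z_1|,\dots,|z_p|,1,M-1).$$
Lemma 5 with $\varepsilon=1/M$ completes the proof. □

The bounds for $\gamma=2$ also apply to the number of blocks in [6]. Given a normal inequality satisfying (c), put $a^i_j=n-u^i_j$ and take the blocks
$$\{j_1:a^1_{j_1}\ge h\}\times\{j_2:a^2_{j_2}\ge n+1-h\},\qquad h\in[n].$$
A cell lies in $\max\{0,a^1_{j_1}+a^2_{j_2}-n\}$ of them, so we obtain an equivalent $n$-block inequality. Conversely, an $n$-block inequality has integer coefficients between 0 and $n$, so Lemma 1(2) transfers the lower bounds. By Lemma 1(3), they persist if all implying sets must have size exactly $\alpha$.

## 5 Conclusion

Connectivity of the exchange graph describes exactly the profiles of nontrivial facets of full multipartite implication polytopes. It strengthens the range condition of [5] and leads to a finite description of every instance. With two implying sets, the implied coefficients obey a periodicity law, and the order is polynomial in $\alpha$ for fixed $\beta$. With three or more, all implied coefficients occur, and the order can be exponential even for $\beta=2$.

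Some quantitative questions remain. For $\gamma=2$ we have determined neither the leading constants for fixed $\beta\ge4$ nor the exponential rate, between 2 and 4, for unrestricted $\beta$. Our discretized products use specially chosen breakpoints, and it would be useful to know how fast the order grows for equidistant ones.

## A Proof of Proposition 1

Sets $U_i=\{0\}$ affect neither the additive maps nor $\Gamma$. We delete them and let $\gamma$ denote the number of remaining sets. Consider a primitive rigid pattern.

**Case 1: $\gamma=1$.** Every element occurs in a solution, so $U_1=W$. Any function $f_1=g$ vanishing at 0 is additive. Rigidity and primitivity force $U_1=\{0,1\}$, and $\Gamma$ is a single node.

**Case 2: $\gamma=2$.** Let $\Omega$ be the space of functions that are constant on the components of $\Gamma$. Its elements are the pairs of functions $\omega_i:[r_i]\to\mathbb R$ with
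$$\omega_1(t)=\omega_2(t')\quad\text{whenever }t+t'-1\in W.$$
We must show that $\dim\Omega=1$. Let $Z$ be the space of pairs of functions $z_i:\{0,\dots,r_i\}\to\mathbb R$ with
$$z_1(s)=z_2(s')\quad\text{whenever }s+s'\in W.$$

*Step 1: Each $z\in Z$ takes a single value on $U_1$ and $U_2$.* Since $0\in W$, we have $z_1(0)=z_2(0)=:\zeta$. The functions $f_1=z_1-\zeta$, $f_2=\zeta-z_2$ and $g=0$ restrict to an additive map of the given pattern. By rigidity, this map is zero.

In particular, $z_i(0)=z_i(r_i)$. From now on we regard $z_i$ as an $r_i$-periodic function on $\mathbb Z$.

*Step 2: We have $\dim Z\ge\dim\Omega$.* For $\omega\in\Omega$, put $f_i(s)=\sum_{t\le s}\omega_i(t)$. By Lemma 3, these functions belong to an additive map of the filled pattern. Restricting to the given pattern shows that $g(v)=\lambda v$ on $W$, where $\lambda$ depends linearly on $\omega$.

On the subspace where $\lambda=0$, the map $\omega\mapsto(f_1,-f_2)$ is an injection into $\{z\in Z:z_1(0)=0\}$. That subspace has dimension at least $\dim\Omega-1$, and $Z$ also contains the constants. The claim follows.

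*Step 3: $Z$ is invariant under a shift.* Define linear maps $\pi,\pi':Z\to\Omega$ by
$$(\pi z)_1(t)=z_1(t),\quad(\pi z)_2(t)=z_2(t-1),$$
$$(\pi'z)_1(t)=z_1(t-1),\quad(\pi'z)_2(t)=z_2(t).$$
Both are injective by periodicity, and hence bijective by Step 2. So for each $z\in Z$ there is a $z'\in Z$ with $\pi'z'=\pi z$. This means that
$$z'_1(t)=z_1(t+1),\qquad z'_2(t)=z_2(t-1)$$
on a full period, and thus for all $t\in\mathbb Z$.

*Step 4: $Z$ consists of constants.* Let $z\in Z$ and $v\in W$, and write $v=s+s'$ with $s\in U_1$ and $s'\in U_2$. Iterating Step 3 gives $z_1(s+h)=z_2(s'-h)$ for all $h\ge0$, and by periodicity for all $h\in\mathbb Z$. Therefore
$$z_1(t)=z_2(v-t)\quad\text{for all }t\in\mathbb Z,\ v\in W.$$
Comparing $v$ with $0\in W$ shows that $z_2$ is invariant under translation by each $v\in W$. It thus has the period $q:=\gcd W$.

The pair in which both functions indicate the multiples of $q$ belongs to $Z$. By Step 1, $q$ divides every element of $U_1\cup U_2$, so $q=1$. Hence $z_2$ is constant, and $z_1$ is the same constant. Step 2 now gives $\dim\Omega=1$.

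**Case 3: $\gamma\ge3$.** We show that rigidity implies (5), and that (5) implies (c) for every profile. This also proves the stated equivalence, because (c) makes the filled pattern rigid by Lemma 3.

*Rigidity implies (5).* Let $v<v'$ be consecutive elements of $W\cup\{R\}$, and assume $r_1=r_{\max}$.

Suppose that $v'-v>R-r_1$, so that $r_1>v$. A solution with sum at most $v$ has $s_1\le v$. A solution with sum at least $v'$ has $s_1\ge v'-(R-r_1)>v$. Let $f_1$ and $g$ indicate the values greater than $v$, and let all other $f_i$ be zero. This map is additive, with $f_1(r_1)=1$ and $f_2(r_2)=0$, contrary to rigidity. The first line of (5) follows.

Now suppose that $0<v<v'<R$ and $v'-v\ge R-r_{\min}$. By the first line of (5), all ranges equal one number $r$, and $v'-v=R-r$. In particular, $v<r$. All entries of a solution with sum at most $v$ are at most $v$. All entries of a solution with sum at least $v'$ are at least $v$. We therefore obtain an additive map by setting
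$$f_i(s)=\min\{s,v\},\qquad g(t)=\begin{cases}t&\text{if }t\le v,\\ \gamma v&\text{if }t\ge v'.\end{cases}$$
It has $g(v)=v>0$ and $f_1(r)<r$, again contrary to rigidity.

*Condition (5) implies (c).* For $v\in W$ with $0<v<R$, put
$$N_v:=\{(i,t):t\in[r_i],\ v-(R-r_i)<t\le v\}.$$
We first show that $N_v$ lies in one component of $\Gamma$. Consider the nonempty, relatively open convex set
$$Q:=\Bigl\{\boldsymbol\sigma\in\mathbb R^\gamma:0<\sigma_i<r_i\text{ for all }i,\ \sum_i\sigma_i=v\Bigr\}.$$
Call a point of $Q$ *generic* if it has no integral coordinate. To such a point we assign the nodes $(i,t_i)$ with $t_i=\lceil\sigma_i\rceil$. For $i\ne k$ we have
$$t_i+t_k-2<v<t_i+t_k+R-r_i-r_k,$$
so these nodes are pairwise adjacent.

Since $\gamma\ge3$, the points of $Q$ with two integral coordinates lie in finitely many affine subspaces of codimension two in the affine hull of $Q$. Any two generic points can thus be joined by a polygonal path in $Q$ that has generic corners and avoids these subspaces. Along the path, the assigned nodes change one at a time. Hence all assigned nodes lie in one component.

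The projection of $Q$ onto coordinate $i$ is the open interval from $\max\{0,v-R+r_i\}$ to $\min\{r_i,v\}$. So the assigned nodes are exactly those of $N_v$.

Next, the sets $N_{v_1},\dots,N_{v_{m-1}}$ cover all nodes. Given $(i,t)$, choose the least $h$ with $v_h\ge t$. The first line of (5) gives $v_{m-1}\ge r_i$, so $1\le h\le m-1$. It also gives $v_h-(R-r_i)\le v_{h-1}<t$. Thus $(i,t)\in N_{v_h}$.

Finally, let $1<h<m$ and choose $i$ with $r_i=r_{\min}$. By the second line of (5) and $v_h<R$, the node $(i,\min\{r_i,v_{h-1}\})$ lies in both $N_{v_{h-1}}$ and $N_{v_h}$. Consecutive sets of the cover therefore intersect, and $\Gamma$ is connected. □
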